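# On Confidence and Dimension in Randomized Representations of Half-spaces with Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Data that is separable with a constant margin stays nearly separable, with probability $1-\delta$, after a random projection to $O(\log(1/\delta))$ dimensions. Chornomaz, Moran, and Waknine used this fact to bound their probabilistic sign-rank$^*$, a parameter that treats the error $\alpha$ of a representation separately from its failure probability $\delta$. We determine, almost exactly, how far the dependence on $\delta$ can be improved.

For every fixed margin and every fixed $\alpha\in(0,1/2)$, we construct a randomized representation of dimension $O(\sqrt{\log(1/\delta)})$, and we prove that dimension $\Omega(\sqrt{\log(1/\delta)/\log\log(1/\delta)})$ is necessary. In particular, any $N$ large-margin classification tasks can share $O(\sqrt{\log N})$ features. The construction multiplies each point by skewed random noise before projecting it. Nonlinearity is essential: among linear maps, the optimal dimension is $\Theta(\log(1/\delta)/\log\log(1/\delta))$. The latter is also optimal among all maps when $\alpha=1/\log(1/\delta)$.

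## 1 Introduction

Amplification is a basic tool in randomized computation. A procedure that succeeds with constant probability can usually be made to succeed with probability $1-\delta$ by running $O(\log(1/\delta))$ independent copies. For many resources this cost cannot be avoided. For example, a random linear map that preserves the length of each vector up to a small constant error needs $\Omega(\log(1/\delta))$ dimensions (Kane, Meka, and Nelson, 2011; Jayram and Woodruff, 2013).

In machine learning, random maps serve as representations. One draws features without looking at the data and then fits a linear classifier to them. Such a representation has an *error*, which is the loss of the best classifier, and a *confidence*, which is the probability that this loss is small. Since the classifier is fitted after the features are drawn, it may be able to repair an unlucky draw. The usual cost of amplification therefore need not apply.

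Random projections of large-margin classifiers were analyzed by Arriaga and Vempala (2006) and by Ben-David, Eiron, and Simon (2002). Kamath, Montasser, and Srebro (2020) defined a probabilistic dimension complexity in terms of the expected error. Chornomaz, Moran, and Waknine (2024), henceforth CMW, separated the error $\alpha$ from the failure probability $\delta$. Their Theorem 5 represents half-spaces with margin $1/3$ in dimension $O(\log\frac1{\alpha\delta})$. Lower bounds for deterministic representations of this class were proved by Hatami, Hosseini, and Meng (2023) in the exact case, and by CMW and Bindua, Hatami, Karimi, and Robere (2026) in the approximate case.

We show that, at fixed error, the optimal dimension is $(\log(1/\delta))^{1/2+o(1)}$. Equivalently, $d$ features can be made to fail with probability $e^{-\Omega(d^2)}$, and they cannot do much better.

**Organization.** Section 2 states the results and Section 3 explains the ideas behind them. Section 4 gives examples of simpler approaches that fail, and Section 5 lists the standard facts we use. Sections 6–8 contain the proofs.

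## 2 Main results

### 2.1 Randomized representations

Fix a margin $\gamma\in(0,1)$. The partial class $C_{n,\gamma}$ on the unit sphere $\mathbb S^n\subseteq\mathbb R^{n+1}$ has a concept $c_w$ for each $w\in\mathbb S^n$. This concept equals $\operatorname{sign}\langle w,x\rangle$ when $|\langle w,x\rangle|\ge\gamma$ and is undefined otherwise. Thus a distribution $D$ on $\mathbb S^n\times\{\pm1\}$ is *realizable* if some unit vector $w$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely. For a map $r:\mathbb S^n\to\mathbb R^d$, put
$$
\operatorname{err}_r(D)=\inf_{v\in\mathbb R^d}\ \Pr_{(x,y)\sim D}\big[\operatorname{sign}\langle v,r(x)\rangle\ne y\big].
$$
We set $\operatorname{sign}(0)=1$, and all random maps are assumed to be jointly measurable.

**Definition 1 (CMW).** A *$(\delta,\alpha)$-representation* of $C_{n,\gamma}$ in $\mathbb R^d$ is a random map $r:\mathbb S^n\to\mathbb R^d$ such that
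$$\Pr_r[\operatorname{err}_r(D)>\alpha]\le\delta\qquad\text{for every realizable }D.$$
The least such $d$ is the *$(\delta,\alpha)$-sign-rank$^*$* of $C_{n,\gamma}$. We write $\mathsf{sr}^*_\gamma(\delta,\alpha)$ for its supremum over $n$.

Throughout, $\alpha\in(0,1/2)$ and $\delta\in(0,1)$. Asymptotic statements in $\delta$ refer to $\delta\to0$.

### 2.2 The cost of confidence

Our main theorem improves the dependence on $\log(1/\delta)$ in the bound of CMW quadratically.

> **Theorem 1 (Square-root upper bound).** Let $\lambda=\lceil 15000/(\alpha^3\gamma^2)\rceil$. Then
> $$\mathsf{sr}^*_\gamma(\delta,\alpha)\le 33\lambda^2+33\lambda^{3/2}\sqrt{\ln(4/\delta)}.$$

We have not optimized the dependence on $\alpha$ and $\gamma$. The exponent $1/2$ is optimal.

> **Theorem 2 (Square-root lower bound).** For every $\alpha$ and $\gamma$ there is a constant $C$ with the following property. For all $d\ge2$ and $n\ge Cd\log d$, there is a family of at most $\exp(Cd^2\log d)$ realizable distributions such that every map $r:\mathbb S^n\to\mathbb R^d$ has $\operatorname{err}_r(D)>\alpha$ for some $D$ in the family. Consequently,
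> $$\mathsf{sr}^*_\gamma(\delta,\alpha)=\Omega_{\alpha,\gamma}\left(\sqrt{\frac{\log(1/\delta)}{\log\log(1/\delta)}}\right).$$

**Shared features for many tasks.** These theorems also have a deterministic reading. Consider $N$ realizable distributions, each with its own separator and its own marginal. Theorem 1 with $\delta=1/(N+1)$ gives a single feature map of dimension $O_{\alpha,\gamma}(\sqrt{\log N})$ under which every one of them has a linear classifier with error at most $\alpha$. By Theorem 2, some collections of $N$ tasks need dimension $\Omega_{\alpha,\gamma}(\sqrt{\log N/\log\log N})$, even if the features are chosen with full knowledge of the tasks.

### 2.3 Linear maps and small errors

The representation of CMW is a Gaussian matrix. A sharper analysis of that matrix saves a $\log\log$ factor, and no linear map saves more.

> **Theorem 3 (Linear representations).** A standard Gaussian $d\times(n+1)$ matrix is a $(\delta,\alpha)$-representation of $C_{n,\gamma}$ whenever
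> $$\delta\ge\left(\frac{e^3\max\{2,\ln(1/\alpha)\}}{\gamma^2d}\right)^{d/2}.$$
> Conversely, if $n\ge d$, every $(\delta,\alpha)$-representation by linear maps into $\mathbb R^d$ satisfies
> $$\delta\ge\left(\frac{(1-2\alpha)(1-\gamma)}{12(d+1)}\right)^{d+1}.$$

For fixed $\alpha$ and $\gamma$ and large $n$, the optimal dimension of a linear representation is therefore $\Theta(\log(1/\delta)/\log\log(1/\delta))$.

Theorem 1 depends polynomially on $1/\alpha$, whereas the bound of CMW depends on it logarithmically. The next theorem shows that a square-root bound must pay a polynomial price.

> **Theorem 4 (Representations with small error).** If $n\ge d$ and $\alpha\le\frac1{4(d+1)}$, then every $(\delta,\alpha)$-representation of $C_{n,\gamma}$ in $\mathbb R^d$ satisfies
> $$\delta\ge\left(\frac{1-\gamma}{15(d+1)^2}\right)^{d+1}.$$

Theorems 3 and 4 together give
$$
\mathsf{sr}^*_\gamma(\delta,\alpha)=\Theta_\gamma\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)
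\qquad\text{for}\qquad e^{-\sqrt{\ln(1/\delta)}}\le\alpha\le\frac1{\ln(1/\delta)}.
$$

Several questions remain open. We do not know whether the factor $\sqrt{\log\log(1/\delta)}$ between Theorems 1 and 2 can be removed. We also do not know how the exponent moves from $1/2$ to $1$ as $\alpha$ decreases from a constant to $1/\log(1/\delta)$. Finally, our construction relies on the margin, and it would be interesting to know whether confidence can be amplified at square-root cost for arbitrary classes.

## 3 Proof overview

A Gaussian matrix $G$ can fail because it nearly annihilates the separator $w$. This event imposes only $d$ conditions, so its probability is $d^{-O(d)}$. To prove Theorem 1, we first replace the one exact separator by $k=\Theta_{\alpha,\gamma}(d)$ orthogonal approximate separators. Each point $x$ receives a random vector $\theta_x\in\mathbb R^k$ and is lifted to $\theta_x\otimes x$. The coordinates of $\theta_x$ are usually positive, so each vector $e_j\otimes w$ classifies most lifted points correctly.

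The coordinates of $\theta_x$ also have mean zero. This ensures that no small set of directions carries much of the combined signal of the $k$ separators. After a Gaussian projection, we can therefore afford to lose $O(t)$ directions, where $t$ is a small constant fraction of $k$. Losing more has probability $e^{-\Omega(tk)}$. The lemma proving this is modeled on the analysis of randomized low-rank approximation by Halko, Martinsson, and Tropp (2011). Points of large probability need separate treatment, because their noise does not average out. We make the classifier vanish on them and then fix their signs by a small perturbation.

For Theorem 2, uniform convergence shows that a map which handles all realizable samples of size $O(d)$ from an $m$-dimensional cube handles all realizable distributions on that cube. There are $2^{O(md)}$ such samples. We then show that no such map exists once $m\ge Cd\log d$. This step follows Bindua et al. (2026) in combining the minimax theorem with isoperimetry. Their bound requires $m\ge Cd^2\log d$, which would give only the exponent $1/3$. We use a cutting in place of their hyperplane avoidance theorem. The cutting is the classical one of Clarkson (1987) and Meiser (1993), and cuttings were used for the related exact problem by Fox, Pach, and Suk (2016).

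The upper bound in Theorem 3 bounds failure by the event that a Gaussian vector falls in a random convex set, whose volume we then estimate. A related convex-geometric view of separability after projection appears in Bandeira, Mixon, and Recht (2014). Theorem 4 combines centerpoints with the Borsuk–Ulam theorem, using a partition of unity as in CMW.

## 4 Examples

The following examples, both with $\gamma=1/3$, explain two features of the construction. The proofs of the theorems do not depend on them.

**Example 2 (The classifier must depend on the distribution).** In the proof of CMW, the classifier is determined by $w$ and the randomness of the representation. Any such scheme needs dimension $\Omega(\log(1/\delta))$ for large $n$.

Indeed, applying the guarantee to point masses shows that each defined value $c_w(x)$ is misrepresented with probability at most $\delta$. Restrict $w$ and $x$ to $\{\pm1/\sqrt m\}^m$, where $m$ is maximal with $4^m\delta<1$. By a union bound, some outcome represents this Gap Hamming matrix exactly. Its sign-rank is $\Omega(m)$ (Hatami, Hosseini, and Meng, 2023; see Frick, Hosseini, and Vasileuski, 2026, for the sharp constant).

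**Example 3 (Choosing among several projections is not enough).** Let $G_1,\dots,G_k$ be independent Gaussian matrices with $d\ge2$ rows, and let each point independently choose one of them uniformly. For fixed $\alpha$ and large $n$, this scheme fails on some distribution with probability at least $(kd)^{-O(d)}$.

*Proof.* Let $s=Cd$, with $C$ large in terms of $\alpha$. By Sauer's lemma and Hoeffding's inequality, uniformly random labels on any $s$ points of $\mathbb R^d$ can be fitted with error at most $\alpha$ with probability at most $1/2$. By averaging, some fixed labels $y_1,\dots,y_s$ have this property for $s$ independent standard Gaussian points. Let $D$ be uniform on the examples $(\frac13y_ie_0+\frac{\sqrt8}3e_i,\ y_i)$.

All $s$ points choose $G_1$ with probability $k^{-s}$. Independently, $\|G_1e_0\|\le s^{-1/2}$ with probability $d^{-O(d)}$. Given these events, Pinsker's inequality shows that the joint law of the images is within total variation distance $1/4$ of that of independent centered Gaussians with covariance $\frac89I$. The scheme then fails with conditional probability at least $1/4$. ∎

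## 5 Preliminaries

We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. A linear map between Euclidean spaces is *standard Gaussian* if its entries in orthonormal bases are independent $N(0,1)$ variables.

**VC theory** (see Shalev-Shwartz and Ben-David, 2014). A family of VC dimension $h\ge1$ induces at most $(s+1)^h$ subsets on $s$ points, and at most $(es/h)^h$ if $s\ge h$. There is an absolute constant $C$ such that the following holds for $s\ge Ch/\varepsilon^2$. Every finitely supported distribution is approximated within $\varepsilon$, on all sets in the family, by the empirical distribution of some $s$ points of its support, with repetitions allowed. Homogeneous half-spaces in $\mathbb R^d$ have VC dimension $d$, and their pairwise intersections have VC dimension $O(d)$.

**Concentration** (see Boucheron, Lugosi, and Massart, 2013). If $\theta$ has independent mean-zero coordinates, each lying in an interval of length $1$, then $\mathbb E e^{\langle u,\theta\rangle}\le e^{\|u\|^2/8}$. If $F$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\Pr[F\le\mathbb EF-u]\le e^{-u^2/2}$ for $u\ge0$. If two subsets of the $m$-dimensional cube are at Hamming distance at least $h$, then the product of their densities is at most $e^{-h^2/m}$. The last fact follows by applying the bounded differences inequality to the distance from one of the sets.

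**Singular values and nets** (see Vershynin, 2012). For $m\ge k$, the smallest singular value of a standard Gaussian $k\times m$ matrix has expectation at least $\sqrt m-\sqrt k$. The unit ball and unit sphere of an $h$-dimensional normed space have $\eta$-nets of size at most $(1+2/\eta)^h$. In particular, for $\eta\le1$, a ball of Euclidean radius $\eta$ in $\mathbb S^d$ has normalized measure at least $(\eta/3)^{d+1}$.

**Volumes of Gaussian images.** Let $K$ be a compact convex set with support function $h_K$, let $H$ be a standard Gaussian map into $\mathbb R^d$, and let $\xi$ be a standard Gaussian vector. Let $\kappa_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball in $\mathbb R^d$. Then
$$\mathbb E\operatorname{vol}_d(HK)\le\kappa_d\,(\mathbb E h_K(\xi))^d. \tag{1}$$
This combines two facts about intrinsic volumes. The first is the formula $V_d(K)=\frac{(2\pi)^{d/2}}{d!\,\kappa_d}\mathbb E\operatorname{vol}_d(HK)$ of Tsirelson (1985), which for $d=1$ reads $V_1(K)=\sqrt{2\pi}\,\mathbb Eh_K(\xi)$. The second is the inequality $V_d\le V_1^d/d!$ of Chevet (1976) and McMullen (1991).

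**Centerpoints and Borsuk–Ulam.** Every Borel probability measure on $\mathbb R^d$ has a *centerpoint*: a point such that each closed half-space containing it has measure at least $1/(d+1)$ (Rado, 1946). Every continuous odd map $\mathbb S^d\to\mathbb R^d$ has a zero.

## 6 Proof of the upper bound

We begin with two lemmas. The first controls the noise vectors, and the second controls the projection.

**Lemma 4.** Let $p\in(0,1/2)$, and let $t,k$ be positive integers with $t\le2p^2k$. Let $X$ be a finite set with weights $q_x\in[0,1/k]$ satisfying $\sum_xq_x\le1$. For $x\in X$ and $j\in[k]$, let $\theta_{x,j}$ be independent, with
$$\theta_{x,j}=\begin{cases}p&\text{with probability }1-p,\\ p-1&\text{with probability }p.\end{cases}\tag{2}$$
Let $\Theta$ be the matrix with rows $\sqrt{q_x}\,\theta_x^{\top}$. With probability at least $1-2e^{-tk}$, both of the following hold:

1. $\sum_xq_x\,|\{j:\theta_{x,j}<0\}|\le2pk$.
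2. $\|\Theta Q\|_F^2\le12t$ for every $k\times t$ matrix $Q$ with $\|Q\|_{\rm op}\le1$.

*Proof.* The sum in the first item has mean at most $pk$. It is a sum of independent variables indexed by $(x,j)$, and their squared ranges add up to $k\sum_xq_x^2\le1$. By Hoeffding's inequality, it exceeds $2pk$ with probability at most $e^{-2p^2k^2}\le e^{-tk}$.

For the second item, fix $Q$ and let $g$ be an independent standard Gaussian vector in $\mathbb R^t$. The coordinates of $\theta_x$ have mean zero, so
$$\mathbb Ee^{\|Q^\top\theta_x\|^2}=\mathbb Ee^{\sqrt2\langle Qg,\theta_x\rangle}\le\mathbb Ee^{\|g\|^2/4}=2^{t/2}.$$
Since $kq_x\le1$, independence and Jensen's inequality give
$$\mathbb Ee^{k\|\Theta Q\|_F^2}=\prod_x\mathbb Ee^{kq_x\|Q^\top\theta_x\|^2}\le\prod_x2^{kq_xt/2}\le2^{tk/2}.$$
Hence $\Pr[\|\Theta Q\|_F^2>3t]\le(\sqrt2e^{-3})^{tk}$.

Take a $\frac12$-net of size at most $5^{tk}$ in the operator-norm unit ball. Since $5\sqrt2<e^2$, the bound $3t$ holds on the whole net except with probability $e^{-tk}$. The supremum of the seminorm $Q\mapsto\|\Theta Q\|_F$ on the ball is at most twice its maximum on the net. ∎

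**Lemma 5.** Let $E$ be a $k$-dimensional subspace of a Euclidean space $U$, and let $\Sigma$ be a positive semidefinite operator on $U$ with trace at most $\tau$, where $\tau>0$. Let $1\le t\le k$ and $m\ge32k$, and let $\Gamma:\mathbb R^m\to U$ be standard Gaussian. With probability at least $1-2e^{-tk}$, there are a subspace $E_0\subseteq E$ of codimension at most $2t$ and a linear map $V:E_0\to\mathbb R^m$ such that
$$\|\Sigma^{1/2}(\Gamma V-I)\|_F^2\le 24k\tau/m,$$
where $I$ denotes the inclusion $E_0\to U$.

*Proof.* Write $\Gamma=A+B$, where $A$ and $B$ are its components in $E$ and $E^\perp$. These are independent standard Gaussian maps.

Let $F(A)$ be the minimum of $\|A^\top Q\|_F$ over orthonormal $t$-frames $Q$ in $E$. Thus $F(A)^2$ is the sum of the $t$ smallest squared singular values of $A$. The function $F$ is $1$-Lipschitz in the Frobenius norm, and
$$\mathbb EF\ge\sqrt t(\sqrt m-\sqrt k)\ge\tfrac34\sqrt{tm}.$$
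Therefore $F(A)>\frac12\sqrt{tm}$ except with probability $e^{-tm/32}\le e^{-tk}$.

Condition on such an $A$. Fewer than $t$ of its singular values are below $\sqrt m/2$. Let $E_1\subseteq E$ be spanned by the left singular vectors of the remaining singular values, and let $V$ be the pseudoinverse of $A$ restricted to $E_1$. Then
$$\Gamma V-I=BV,\qquad\|V\|_{\rm op}\le2/\sqrt m.$$
Choose an $m\times k$ matrix $W$, depending only on $A$, whose columns are orthonormal and span a space containing the image of $V$.

Let $\Sigma'$ be obtained from $\Sigma$ by setting its $t$ largest eigenvalues to zero, so that $\|\Sigma'\|_{\rm op}\le\tau/t$. Let $E_0$ consist of those $\varphi\in E_1$ for which $BV\varphi$ is orthogonal to the corresponding $t$ eigenvectors. Its codimension in $E$ is at most $2t$. Restricting $V$ to $E_0$, we have
$$\|\Sigma^{1/2}BV\|_F^2=\|\Sigma'^{1/2}BWW^\top V\|_F^2\le\frac4mZ,\qquad\text{where }Z=\|\Sigma'^{1/2}BW\|_F^2.$$

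The columns of $BW$ are independent standard Gaussian vectors in $E^\perp$. Hence $Z$ is distributed as $\sum_i\mu_iZ_i$, where the $Z_i$ are independent $\chi^2_k$ variables, $0\le\mu_i\le\tau/t$, and $\sum_i\mu_i\le\tau$. Put $s=t/(4\tau)$. Using $(1-2u)^{-1/2}\le e^{2u}$ for $0\le u\le1/4$, we obtain
$$\mathbb Ee^{sZ}=\prod_i(1-2s\mu_i)^{-k/2}\le e^{2sk\tau}=e^{tk/2}.$$
Thus $\Pr[Z>6k\tau]\le e^{-tk}$, which proves the lemma. ∎

**Theorem 1 (restated).** *With $\lambda=\lceil15000/(\alpha^3\gamma^2)\rceil$, we have $\mathsf{sr}^*_\gamma(\delta,\alpha)\le33\lambda^2+33\lambda^{3/2}\sqrt{\ln(4/\delta)}$.*

*Proof.* Set
$$p=\alpha/4,\qquad t=\left\lceil\sqrt{\ln(4/\delta)/\lambda}\,\right\rceil,\qquad k=\lambda t,\qquad d=33\lambda k.$$
Then $d$ satisfies the stated bound, $4e^{-tk}\le\delta$, and $t\le2p^2k$.

**The representation.** Fix a finite $\gamma/2$-net $X\subseteq\mathbb S^n$, and first round the input to a nearest point of $X$. For each $x\in X$, draw $\theta_x\in\mathbb R^k$ as in (2), and define
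$$\psi(x)=(\theta_x\otimes x,\ \sqrt k\,e_x)\ \in\ \mathcal H:=(\mathbb R^k\otimes\mathbb R^{n+1})\oplus\mathbb R^X.$$
These vectors are linearly independent, and $\|\psi(x)\|^2\le2k$. Let $G:\mathcal H\to\mathbb R^d$ be an independent standard Gaussian map, and put
$$r(x)=G\psi(x).$$

Fix a distribution realizable by $c_w$. After rounding, it becomes a distribution $D$ on $X$ in which each point of the support has a single label $y_x$, with $y_x\langle w,x\rangle\ge\gamma/2$. Call $x$ *heavy* if $D(x)>1/k$, and *light* otherwise. There are fewer than $k$ heavy points.

Apply Lemma 4 with $q_x=\min\{D(x),1/k\}$, and condition on noise vectors satisfying both conclusions. The second conclusion says that the $t$ largest squared singular values of $\Theta$ sum to at most $12t$. This has two consequences:

- (a) $\|\Theta\Pi\|_F^2\le36t$ for every orthogonal projection $\Pi$ of rank at most $3t$.
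- (b) There is a subspace $S_1\subseteq\mathbb R^k$ of codimension at most $t$ on which $\|\Theta f\|^2\le12\|f\|^2$.

**Separators before the projection.** Define an injective linear map $\Phi:\mathbb R^k\to\mathcal H$ by
$$\Phi f=\Big(f\otimes w,\ -\frac1{\sqrt k}\sum_{x\text{ heavy}}\langle w,x\rangle\langle f,\theta_x\rangle e_x\Big).$$
Then
$$\langle\Phi f,\psi(x)\rangle=\begin{cases}\langle w,x\rangle\langle f,\theta_x\rangle&\text{if }x\text{ is light},\\0&\text{if }x\text{ is heavy}.\end{cases}\tag{3}$$
Heavy points have $q_x=1/k$, so (b) gives
$$\|\Phi f\|^2\le\|f\|^2+\|\Theta f\|^2\le13\|f\|^2\qquad\text{for }f\in S_1.\tag{4}$$

**Separators after the projection.** Let
$$U=\{\psi(x):x\text{ heavy}\}^\perp\subseteq\mathcal H,\qquad L=\{r(x):x\text{ heavy}\}^\perp\subseteq\mathbb R^d.$$
Condition also on the restriction of $G$ to $U^\perp$. This determines $L$, whose dimension $m$ is at least $d-k\ge32\lambda k$. Almost surely, the images of the heavy points are linearly independent.

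The map $G^\top$ sends $L$ into $U$. Since $G|_U$ is independent of everything conditioned on so far, the map $\Gamma=G^\top|_L:L\to U$ is standard Gaussian. By (3), the space $E=\Phi(\mathbb R^k)$ lies in $U$. Define $\Sigma$ on $U$ by
$$\langle\varphi,\Sigma\varphi\rangle=\sum_{x\text{ light}}D(x)\langle\varphi,\psi(x)\rangle^2.$$
Its trace is at most $2k$. Except with probability $2e^{-tk}$, Lemma 5 supplies $E_0\subseteq E$ and $V:E_0\to L$ with
$$\|\Sigma^{1/2}(\Gamma V-I)\|_F^2\le48k^2/m\le 3t/2.\tag{5}$$
The total probability of the exceptional events is at most $4e^{-tk}\le\delta$. It remains to find a good classifier outside these events.

Let $P$ be the orthogonal projection onto $\{f\in S_1:\Phi f\in E_0\}$. This subspace has codimension at most $3t$ in $\mathbb R^k$. For $j\in[k]$, put
$$v_j=V\Phi Pe_j\in L.$$
For a light point $x$, equation (3) gives
$$\langle v_j,r(x)\rangle=\langle\Gamma v_j,\psi(x)\rangle=\langle w,x\rangle\theta_{x,j}+\Delta_{x,j},$$
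where
$$\Delta_{x,j}=-\langle w,x\rangle\langle(I-P)e_j,\theta_x\rangle+\langle(\Gamma V-I)\Phi Pe_j,\psi(x)\rangle.$$
Light points have $q_x=D(x)$. Hence (a), (4), and (5) imply
$$
\begin{aligned}
\sum_{j=1}^k\sum_{x\text{ light}}D(x)\Delta_{x,j}^2
&\le2\|\Theta(I-P)\|_F^2+2\|\Sigma^{1/2}(\Gamma V-I)\Phi P\|_F^2\\
&\le72t+2\cdot13\cdot\tfrac32t=111t.
\end{aligned}
$$

**Choosing the classifier.** If a light point of the support has $y_x\langle v_j,r(x)\rangle\le0$, then either $\theta_{x,j}<0$ or $|\Delta_{x,j}|\ge p\gamma/2$. By the first conclusion of Lemma 4 and Markov's inequality, the mass of such points, averaged over $j$, is at most
$$2p+\frac{111t}{k(p\gamma/2)^2}=\frac\alpha2+\frac{7104}{\lambda\alpha^2\gamma^2}<\alpha.$$
Fix $j$ for which this mass is less than $\alpha$.

Since $v_j\in L$, it is orthogonal to the images of all heavy points. By their linear independence, some $u\in\mathbb R^d$ satisfies $\langle u,r(x)\rangle=y_x$ for every heavy $x$. For every $\varepsilon>0$, the vector $v_j+\varepsilon u$ classifies all heavy points correctly. Because $X$ is finite, for small enough $\varepsilon$ it also preserves all the strict inequalities $y_x\langle v_j,r(x)\rangle>0$. Its error is therefore less than $\alpha$. ∎

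## 7 Proof of the lower bound

A vector $v$ *crosses* a set if $\langle v,\cdot\rangle$ takes both strictly positive and strictly negative values on it. We include a proof of the following classical cutting lemma to make its dependence on the dimension explicit.

**Lemma 6.** Let $d\ge2$ and $\varepsilon\in(0,1/2)$, and let $\mu$ be a finitely supported distribution on $\mathbb R^d$. Then $\mathbb R^d$ is covered by $(d/\varepsilon)^{O(d)}$ cones, each of which is crossed by $v\sim\mu$ with probability at most $\varepsilon$.

*Proof.* The sets $R_{a,b}=\{v:\langle v,a\rangle>0>\langle v,b\rangle\}$ have VC dimension $O(d)$. Hence some set $N$ of size $O(d^5/\varepsilon^2)$ meets every $R_{a,b}$ of measure greater than $\varepsilon/d^2$. Add the standard basis vectors to $N$. For every nonzero cone $K$, fix a nonzero point $a(K)\in K$.

Given $u_0\in\mathbb R^d$, put $\sigma_v=\operatorname{sign}\langle v,u_0\rangle$ and
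$$K_0=\{z:\sigma_v\langle v,z\rangle\ge0\text{ for all }v\in N\}.$$
Suppose that $u_i\in K_i$ and $K_i\neq\{0\}$, and put $a_i=a(K_i)$. Since $N$ spans $\mathbb R^d$, some $v\in N$ has $\sigma_v\langle v,a_i\rangle>0$. Move from $u_i$ in the direction $-a_i$ until the constraint of one such $v$ first becomes tight. Call the resulting point $u_{i+1}$, and put $K_{i+1}=K_i\cap v^\perp$.

Then $u_{i+1}\in K_{i+1}$ and $\dim K_{i+1}<\dim K_i$. After at most $d$ steps the cone is $\{0\}$. Thus $u_0$ lies in the cone generated by at most $d$ points $a_i$.

This generated cone is determined by $K_0$ and a sequence of at most $d$ elements of $N$. There are at most $(|N|+1)^d$ choices for each, which gives the claimed count. All the $a_i$ lie in $K_0$, so $N$ misses each $R_{a_i,a_j}$. These sets therefore have measure at most $\varepsilon/d^2$ each. Any vector that crosses the generated cone belongs to one of them. ∎

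**Theorem 2 (restated).** *For $d\ge2$ and $n\ge Cd\log d$, there are at most $\exp(Cd^2\log d)$ realizable distributions such that no map into $\mathbb R^d$ has error at most $\alpha$ on all of them. Here $C$ depends only on $\alpha$ and $\gamma$.*

*Proof.* Put $\varepsilon=(1-2\alpha)/8$ and $m=\lceil C_1d\log d\rceil$, where $C_1$ is large in terms of $\alpha$ and $\gamma$. Regard $Q=\{\pm1/\sqrt m\}^m$ as a subset of $\mathbb S^n$. Let $s=O(d/\varepsilon^2)$ be a sample size that suffices to approximate the errors of all half-spaces in $\mathbb R^d$ within $\varepsilon$.

Our family consists of all realizable empirical distributions of $s$ examples from $Q\times\{\pm1\}$. Its size is at most $2^{(m+1)s}=\exp(O_{\alpha,\gamma}(d^2\log d))$. Suppose that $r$ has error at most $\alpha$ on all of them. By the choice of $s$, it has error at most $\alpha+\varepsilon$ on every realizable distribution on $Q\times\{\pm1\}$.

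Half-spaces induce finitely many labelings of $r(Q)$. By the minimax theorem, each $w\in Q$ has a finitely supported distribution $\mu_w$ such that
$$\Pr_{v\sim\mu_w}[\operatorname{sign}\langle v,r(x)\rangle\ne c_w(x)]\le\alpha+\varepsilon\tag{6}$$
for all $x\in Q$ on which $c_w$ is defined. Append a coordinate $1$ to every $r(x)$, and a sufficiently small positive coordinate to every $v$. This preserves all signs and makes all these inner products nonzero.

Apply Lemma 6 in $\mathbb R^{d+1}$ to the average of the $\mu_w$. One of its cones, say $K$, has the property that $B=\{x\in Q:r(x)\in K\}$ has density at least $(d/\varepsilon)^{-O(d)}$. By Markov's inequality, at least half of the points $w\in Q$ satisfy
$$\Pr_{v\sim\mu_w}[v\text{ crosses }K]\le2\varepsilon.\tag{7}$$

The set $A=\{w\in Q:\langle w,x\rangle\le\gamma\text{ for all }x\in B\}$ is at Hamming distance at least $(1-\gamma)m/2$ from $B$. For large enough $C_1$, its density is at most
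$$e^{-(1-\gamma)^2m/4}(d/\varepsilon)^{O(d)}<1/4.$$
Hence some $w\notin A\cup(-A)$ satisfies (7). For this $w$ there are $x,x'\in B$ with $c_w(x)=1$ and $c_w(x')=-1$. By (6), a vector $v\sim\mu_w$ is correct on both with probability at least $1-2\alpha-2\varepsilon=6\varepsilon$. Every such vector crosses $K$, which contradicts (7).

Finally, a union bound over the family shows that any $(\delta,\alpha)$-representation in $\mathbb R^d$ has $\delta\ge\exp(-Cd^2\log d)$. This gives the stated bound on $\mathsf{sr}^*_\gamma(\delta,\alpha)$. ∎

## 8 Proofs for linear maps and small errors

Both lower bounds use the same distributions. Assume $n\ge d$, restrict to $\mathbb S^d\subseteq\mathbb R^{d+1}$, and put $\rho=1-\gamma$. For $w\in\mathbb S^d$, let
$$x_w=\frac{w+\xi}{\|w+\xi\|},$$
where $\xi$ is uniform in the ball of radius $\rho$ in $\mathbb R^{d+1}$. Let $D_w$ be the law of $(yx_w,y)$, where $y$ is an independent uniform sign. This distribution is realizable, because $\langle w,x_w\rangle\ge\sqrt{1-\rho^2}>\gamma$.

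Two balls of radius $\rho$ whose centers are at distance $h<\rho$ share a ball of radius $\rho-h$. Consequently,
$$\operatorname{TV}(D_w,D_{w'})\le\operatorname{TV}(x_w,x_{w'})\le(d+1)\|w-w'\|/\rho.\tag{8}$$

**Lemma 7.** Let $r$ be a $(\delta,\alpha)$-representation and let $\eta\in(0,1]$. Suppose that for every outcome of $r$, the set $\{w\in\mathbb S^d:\operatorname{err}_r(D_w)>\alpha\}$ contains an open ball of radius $\eta$. Then $\delta\ge(\eta/3)^{d+1}$.

*Proof.* Draw $w$ uniformly and independently of $r$. The event $\operatorname{err}_r(D_w)>\alpha$ has probability at most $\delta$ given $w$, and at least $(\eta/3)^{d+1}$ given $r$. ∎

**Theorem 3 (restated).** *Let $p=\max\{2,\ln(1/\alpha)\}$. On each realizable distribution, a Gaussian matrix has error greater than $\alpha$ with probability at most $(e^3p/(\gamma^2d))^{d/2}$. For $n\ge d$, every linear $(\delta,\alpha)$-representation has $\delta\ge\big(\frac{(1-2\alpha)(1-\gamma)}{12(d+1)}\big)^{d+1}$.*

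*Proof.* Let $D$ be realizable by $c_w$. For $(x,y)\sim D$, write $yx=aw+z$, where $a\ge\gamma$, $z\perp w$, and $\|z\|\le1$. Let $K\subseteq w^\perp$ be the compact convex set whose support function is the seminorm
$$h_K(u)=\frac e\gamma\big(\mathbb E_D|\langle u,z\rangle|^p\big)^{1/p}.$$
For a standard Gaussian matrix $G$, the vector $g=Gw$ and the map $H=G|_{w^\perp}$ are independent and standard Gaussian.

If $g\notin HK$, then by separation some $v$ satisfies $\langle v,g\rangle>h_K(H^\top v)\ge0$. Since $y\langle v,Gx\rangle=a\langle v,g\rangle+\langle H^\top v,z\rangle$, Markov's inequality bounds the error of $v$ by
$$\Pr_D\big[|\langle H^\top v,z\rangle|\ge\gamma\langle v,g\rangle\big]\le e^{-p}\le\alpha.$$
Thus failure implies $g\in HK$.

A standard normal variable has $L^p$ norm at most $\sqrt p$. By Jensen's inequality, the Gaussian mean of $h_K$ is therefore at most $e\sqrt p/\gamma$. The density of $g$ is at most $(2\pi)^{-d/2}$, so (1) yields
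$$\Pr[g\in HK]\le(2\pi)^{-d/2}\kappa_d\Big(\frac{e\sqrt p}\gamma\Big)^d\le\Big(\frac{e^3p}{\gamma^2d}\Big)^{d/2}.$$

For the converse, every linear map $r:\mathbb R^{d+1}\to\mathbb R^d$ annihilates some unit vector $u$. Under $D_u$, the image $r(yx_u)$ is a positive multiple of $r(y\xi)$, and $y\xi$ is independent of $y$. Hence every homogeneous half-space has error exactly $1/2$. By (8), we have $\operatorname{err}_r(D_w)>\alpha$ whenever
$$\|w-u\|<\eta:=\frac{(1-2\alpha)\rho}{4(d+1)}.$$
Lemma 7 completes the proof. ∎

**Theorem 4 (restated).** *If $n\ge d$ and $\alpha\le\frac1{4(d+1)}$, every $(\delta,\alpha)$-representation in $\mathbb R^d$ has $\delta\ge\big(\frac{1-\gamma}{15(d+1)^2}\big)^{d+1}$.*

*Proof.* Put $\eta=\rho/(5(d+1)^2)$. By Lemma 7, it suffices to rule out a map $r$ for which every open $\eta$-ball in $\mathbb S^d$ contains a point $w'$ with $\operatorname{err}_r(D_{w'})\le\alpha$. Suppose that $r$ is such a map.

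Let $\nu_u$ be the law of $r(x_u)-r(-x_u)$. Then $\nu_{-u}$ is the reflection of $\nu_u$ through the origin. Take a finite symmetric set $T\subseteq\mathbb S^d$ whose open $\eta$-balls cover the sphere. For $u\in T$, choose centerpoints $a_u$ of $\nu_u$ with $a_{-u}=-a_u$. The map
$$F(w)=\sum_{u\in T}\max\{0,\ \eta-\|w-u\|\}\,a_u$$
from $\mathbb S^d$ to $\mathbb R^d$ is continuous and odd.

Fix $w$. By assumption, there are $w'$ with $\|w-w'\|<\eta$ and a vector $v$ whose error on $D_{w'}$ is less than $\frac3{10(d+1)}$. If $v$ is correct on both $(x,1)$ and $(-x,-1)$, then $\langle v,r(x)-r(-x)\rangle>0$. Hence
$$\nu_{w'}\{z:\langle v,z\rangle\le0\}<\frac3{5(d+1)}.$$
For every $u\in T$ with $\|u-w\|<\eta$, inequality (8) now gives
$$\nu_u\{z:\langle v,z\rangle\le0\}<\frac3{5(d+1)}+\frac{2\eta(d+1)}\rho=\frac1{d+1}.$$
By the centerpoint property, $\langle v,a_u\rangle>0$ for all these $u$, and so $\langle v,F(w)\rangle>0$. Thus $F$ has no zero, contradicting the Borsuk–Ulam theorem. ∎

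## References

- R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 2006.
- A. Bandeira, D. Mixon, and B. Recht. Compressive classification and the rare eclipse problem. arXiv:1404.3203, 2014.
- S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.
- R. Bindua, H. Hatami, H. Karimi, and R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- S. Chevet. Processus gaussiens et volumes mixtes. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1976.
- B. Chornomaz, S. Moran, and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.
- K. Clarkson. New applications of random sampling in computational geometry. *Discrete Comput. Geom.*, 1987.
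- J. Fox, J. Pach, and A. Suk. A polynomial regularity lemma for semialgebraic hypergraphs and its applications in geometry and property testing. *SIAM J. Comput.*, 2016.
- F. Frick, K. Hosseini, and A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.
- N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- H. Hatami, K. Hosseini, and X. Meng. A Borsuk–Ulam lower bound for sign-rank and its applications. *STOC*, 2023.
- T. S. Jayram and D. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms*, 2013.
- P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- D. Kane, R. Meka, and J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. *RANDOM*, 2011.
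- P. McMullen. Inequalities between intrinsic volumes. *Monatsh. Math.*, 1991.
- S. Meiser. Point location in arrangements of hyperplanes. *Information and Computation*, 1993.
- R. Rado. A theorem on general measure. *J. London Math. Soc.*, 1946.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- B. Tsirelson. A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location II. *Theory Probab. Appl.*, 1985.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
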